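\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ST}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sf A short proof of the almost sure rate in generalized regression for continuous time functional data with missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
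We give a short proof of the pointwise consistency theorem of Chaouch and La\"ib: the kernel estimator of a generalized regression operator, computed from a continuous time functional process with responses missing at random, converges almost surely at the rate $h_T^\beta+\sqrt{\log T/(T\phi(h_T))}$. Instead of estimating a numerator and a denominator, we determine the sign of one integral. The only concentration tool is an exponential inequality that is proved in a few lines by averaging over shifted grids. The bandwidth condition is unchanged and the other assumptions are weakened. In particular, six conditional moments suffice and the kernel need not be smooth.

\bigskip
\noindent{\bf Keywords}: Almost sure rate, continuous time processes, exponential inequality, functional data, kernel regression, missing at random.
\end{abstract}

\section{Introduction}\label{intro}

Let $Z_t=(X_t,Y_t,\zeta_t)$, $t\ge0$, be a stationary process observed on $[0,T]$. The predictor $X_t$ lies in a semi-metric space $(\mathcal E,d)$, the response $Y_t$ is real, and $\zeta_t$ equals $1$ if $Y_t$ is recorded and $0$ if it is missing. Given Borel functions $\psi_y:\R\to\R$, the generalized regression operator and its kernel estimator are
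\begin{equation}\label{estimator}
m_\psi(x,y)=\E(\psi_y(Y_t)\mid X_t=x),\qquad
\widehat m_{\psi,T}(x,y)=\frac{\int_0^T\zeta_t\,\psi_y(Y_t)\,K(d(x,X_t)/h_T)\,dt}{\int_0^T\zeta_t\,K(d(x,X_t)/h_T)\,dt}.
\end{equation}
Here $K$ is a kernel and $h_T>0$ is a deterministic bandwidth. The estimator is \emph{defined} when its denominator is not zero.

For ergodic functional data in discrete time, kernel regression was analysed with martingale methods by \citet{LL10,LL11}, and missing responses were added by \citet{Ling15}. \citet{DCB23} obtain uniform rates under polynomial moments, with a truncation level that enters the bandwidth conditions. In finite dimension, \citet{DG11} treat subgaussian martingale errors by self-normalization, and \citet{DE09} obtain optimal pointwise results for independent data by empirical process methods. For completely observed functional processes in continuous time, see \citet{MC21}.

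The almost sure rate of \eqref{estimator} is Theorem 3.1 of \citet{CL21}, the first of their main results and the subject of this paper. Their proof, the only one we know, adapts the scheme of La\"ib and Louani. The numerator and the denominator are normalized and centred separately, and the error is split into a conditional bias, a principal term and a remainder. Five lemmas then supply expansions of the kernel moments, a martingale Bernstein inequality, deviation bounds based on block moments of every order, the limit of the denominator, and bounds for the three terms. The proofs of the first two lemmas are referred to other works.

We avoid this decomposition. Let $w_t$ be the weights in \eqref{estimator} and $\eps_t$ the regression errors. The weighted mean of the errors is defined and smaller than $r>0$ in modulus as soon as
\[
\int_0^T w_t(\pm\eps_t-r)\,dt<0\qquad\text{for both signs.}
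\]
The integrand has a negative conditional mean, so a one-sided exponential inequality (Lemma \ref{lem:exp}) gives the sign. For bounded errors this is the whole proof. For unbounded errors we also need an upper bound on their local sum of squares, which comes from the same inequality (Lemma \ref{lem:sq}).

The individual devices are known. Locating an estimator by the sign of its estimating equation is the method of \citet{H64}, and \citet{C12} combines it with exponential bounds. The averaging in Lemma \ref{lem:exp} is a continuous form of the convexity argument of \citet[Section 5]{H63}, applied to an exponential supermartingale as in \citet{F75}. Using observed squares in place of exponential moments is the idea behind self-normalized inequalities, see \citet{BT08}. Geometric blocking in both sample size and bandwidth is used by \citet{EM05}. Our contribution is to combine these into a short proof.

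Section \ref{sec2} lists the assumptions and derives them from those of \citet{CL21}. Section \ref{sec3} states the results, and Section \ref{secProofs} proves them.

\section{Framework and assumptions}\label{sec2}

Fix $x$, $y$ and a lag $\delta>0$. As in \citet[Section 2]{CL21}, the horizon is $T=n\delta$ with $n\in\N$; arbitrary real horizons are treated in Proposition \ref{prop}. Processes that are integrated in time are taken jointly measurable, and $\psi_y(Y_0)$ is integrable. Write
\[
m(\cdot)=m_\psi(\cdot,y),\qquad d_t=d(x,X_t),\qquad \eps_t=\psi_y(Y_t)-m(X_t),\qquad V_t=(1+|\eps_t|)^2.
\]
Let $\F_t=\sigma(Z_s:0\le s<t)$, which is trivial for $t\le0$, and put
\[
\G_t=\F_{t-\delta}\vee\sigma(X_t),\qquad q_t(u)=\PR(d_t\le u\mid\F_{t-\delta}).
\]
We work under three assumptions.

\begin{itemize}
\item[(H1)] ({\bf Kernel}). $K$ is measurable, vanishes outside $[0,1]$, and satisfies $0<k_0\le K\le1$ on $[0,1]$.

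\item[(H2)] ({\bf Small balls}). There are a positive function $\phi$ and constants $C,f>0$ such that $\PR(d_0\le u)\le C\phi(u)$ for small $u>0$ and, along any deterministic sequence of pairs $(T,u)$ with $T\to\infty$ and $u\to0$,
\[
\frac1{T\phi(u)}\int_0^Tq_t(u)\,dt\longrightarrow f\quad\text{a.s.}
\]

\item[(H3)] ({\bf Local smoothness and moments}). There are constants $u_0,c,\beta,p_0,M>0$ such that
\begin{itemize}
\item[(i)] $|m(x')-m(x)|\le c\,d(x,x')^\beta$ whenever $d(x,x')\le u_0$;
\item[(ii)] for each $t\ge0$, a.s.\ on $\{d_t\le u_0\}$,
\[
\E(\zeta_t\eps_t\mid\G_t)=0,\qquad \E(\zeta_t\mid\G_t)\ge p_0,\qquad \E(V_t^3\mid\G_t)\le M.
\]
\end{itemize}
\end{itemize}

\subsection{Comments on the assumptions}\label{comments}

The labels (A1)--(A3) refer to \citet{CL21}. Their proof divides by a small ball density $f(x)$ and by $p(x)=\PR(\zeta_t=1\mid X_t=x)$, so it takes both to be positive. With this convention, (A1)--(A3) imply (H1)--(H3), as we now check.

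Under (A1), the kernel decreases on its support $[0,1]$ and $K(1)>0$. Dividing it by $K(0)$ does not change the estimator and gives (H1).

Conditions (A2)(i)--(iii) state that $\PR(d_0\le u)=\phi(u)f(x)+o(\phi(u))$, with $\phi(u)\to0$ as $u\to0$, and that $q_t(u)=\phi(u)f_{t,t-\delta}(x)+g_{t,t-\delta,x}(u)$, where a.s.
\[
\frac1T\int_0^Tf_{t,t-\delta}(x)\,dt\to f(x),\qquad
\frac1T\int_0^Tg_{t,t-\delta,x}(u)\,dt=o(\phi(u))\qquad(T\to\infty,\ u\to0).
\]
This gives (H2) with $f=f(x)$.

Condition (A3)(ii) is the H\"older bound of (H3)(i), imposed on all pairs of points. The other parts of (A3) involve
\[
\ST^1_{t,\delta}=\F_t\vee\sigma(X_r:t\le r\le t+\delta),\qquad
\ST^0_{t,\delta}=\F_t\vee\sigma(X_r,Y_r:t\le r\le t+\delta),
\]
so that $\G_t\subset\ST^1_{t,\delta}\subset\ST^0_{t,\delta}$. Parts (i), (iii) and (iv) give, respectively,
\begin{equation}\label{A3}
\E(\eps_t\mid\ST^1_{t,\delta})=0,\qquad
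\E(|\psi_y(Y_t)|^6\mid\ST^1_{t,\delta})=W_6(X_t,y),\qquad
\E(\zeta_t\mid\ST^0_{t,\delta})=p(X_t),
\end{equation}
with $W_6(\cdot,y)$ and $p$ continuous at $x$. As $\eps_t$ is $\ST^0_{t,\delta}$-measurable, we get $\E(\zeta_t\eps_t\mid\G_t)=p(X_t)\E(\eps_t\mid\G_t)=0$. Near $x$, the functions $m$ and $W_6(\cdot,y)$ are bounded and $p\ge p(x)/2$. Hence (H3)(ii) holds. Conditions (A2)($i_0$), (iv), (v) and (A3)(iv$'$) are not needed.

Unlike \eqref{A3}, condition (H3) places no restriction on the dependence between errors at lags shorter than $\delta$. For example, take $\psi_y(Y)=Y$ and
\[
Y_t=m(X_t)+B_{t+\delta}-B_t,\qquad
\zeta_t=\ind\bigl\{\Phi\bigl(\delta^{-1/2}(B'_{t+\delta}-B'_t)\bigr)\le p(X_t)\bigr\},
\]
where $B$ and $B'$ are Brownian motions, the processes $X,B,B'$ are independent, and $\Phi$ is the standard normal distribution function. Both increments are independent of $\G_t$, so (H3)(ii) holds if $p$ is bounded away from zero near $x$.

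\section{Main results}\label{sec3}

\subsection{Almost sure consistency rate}

By Section \ref{comments}, the next statement contains Theorem 3.1 of \citet{CL21}. No monotonicity or regularity of $T\mapsto h_T$ is required.

\begin{theorem}[{\bf Pointwise consistency}]\label{thm}
Assume {\rm(H1)--(H3)} and
\begin{equation}\label{cond}
h_T\to0,\qquad \frac{\log T}{T\phi(h_T)}\to0\qquad(T\to\infty).
\end{equation}
There is a deterministic constant $A$ such that a.s., for all large $T=n\delta$, the estimator is defined and
\begin{equation}\label{rate}
\bigl|\widehat m_{\psi,T}(x,y)-m_\psi(x,y)\bigr|\le c\,h_T^\beta+A\sqrt{\frac{\log T}{T\phi(h_T)}}.
\end{equation}
\end{theorem}

\begin{remark}
Condition (A3)(iii) provides conditional moments of all orders but does not limit their growth, so it does not provide Bernstein's condition. In the proof of Lemma 6.3 of \citet{CL21}, the bound on these moments is treated as independent of the order, which amounts to a bounded $\psi_y(Y)$. In that case our Lemma \ref{lem:sq} can be omitted. Its only role is to cover heavy tails without strengthening \eqref{cond}.
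\end{remark}

\subsection{Real horizons under the original assumptions}

One may also read the original theorem without the conventions $T=n\delta$ and $f(x)p(x)>0$. That reading is settled by the following observation, which is not used in the proof of Theorem \ref{thm}. The first identity in \eqref{A3} centres $\eps_t$ given the \emph{entire} strict past, and for a measurable process this forces the errors to vanish. This is a variant of the well-known fact that a continuum of independent nonconstant variables is not jointly measurable, see \citet{HS06}.

\begin{proposition}\label{prop}
Assume {\rm(A1)--(A3)} and fix $y$.
\begin{itemize}
\item[\rm(i)] For each $t$, $\eps_t=0$ a.s. Almost surely, $|\widehat m_{\psi,T}(x,y)-m_\psi(x,y)|\le c\,h_T^\beta$ for all $x$ and all real $T>0$ at which the estimator is defined.
\item[\rm(ii)] If $f(x)p(x)>0$ and \eqref{cond} holds along the reals, then a.s.\ the estimator is defined at $x$ for all large real $T$.
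\end{itemize}
\end{proposition}

\begin{remark}
This degeneracy is the reason for proving Theorem \ref{thm} under (H3), which admits noisy responses. Part (i) also bears on two other results of \citet{CL21}. Its bound is uniform in $x$, and it is uniform in $y$ when $\psi_y$ and $m_\psi(x,y)$ are continuous in $y$ (use a countable dense set). It then gives the uniform rate of their Theorem 3.3 wherever the estimator is defined. It also shows that the limiting variance in their Theorem 3.7, where $h_T^\beta\sqrt{T\phi(h_T)}\to0$, is zero under (A3) as printed. We claim no version of these two results under (H1)--(H3).
\end{remark}

\section{Proofs}\label{secProofs}

We begin with the exponential inequality. Write $v\wedge1=\min(v,1)$.

\begin{lemma}\label{lem:exp}
Let $\xi_t=\xi(Z_t)$ be square integrable. Let $(b_t)$ be a bounded process such that, for each $t$, $b_t$ is $\F_{t-\delta}$-measurable and $\E(\xi_t+\xi_t^2\mid\F_{t-\delta})\le b_t$ a.s. Then, for all $T,z>0$,
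\[
\PR\left(\int_0^T(\xi_t\wedge1)\,dt\ge\int_0^Tb_t\,dt+z\right)\le e^{-z/(2\delta)}.
\]
\end{lemma}

\begin{proof}
Put $U_t=(\xi_t\wedge1)-b_t$ for $0\le t\le T$, and $U_t=0$ for $t>T$. Since $e^{v\wedge1}\le1+v+v^2$ for every real $v$, we have for $t\le T$
\[
\E(e^{U_t}\mid\F_{t-\delta})\le(1+b_t)e^{-b_t}\le1.
\]
For $s\in[0,2\delta)$ consider the finite sum $S(s)=\sum_{i\ge0}U_{s+2i\delta}$. All terms that precede a term $U_t$ are $\F_{t-\delta}$-measurable, so successive conditioning gives $\E e^{S(s)}\le1$. By Jensen's inequality,
\[
\E\exp\left(\frac1{2\delta}\int_0^TU_t\,dt\right)
=\E\exp\left(\frac1{2\delta}\int_0^{2\delta}S(s)\,ds\right)
\le\frac1{2\delta}\int_0^{2\delta}\E e^{S(s)}\,ds\le1.
\]
Markov's inequality concludes the proof.
\end{proof}

The integral in the next lemma increases with both the horizon and the radius. It is therefore enough to bound it at a sparse set of pairs.

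\begin{lemma}\label{lem:sq}
Under the assumptions of Theorem \ref{thm}, a.s.\ for all large $T\in\delta\N$,
\[
\int_0^TV_t\ind_{\{d_t\le h_T\}}\,dt\le L\,T\phi(h_T),\qquad\text{where } L=64Mf+2.
\]
\end{lemma}

\begin{proof}
After discarding finitely many $T$, we have $h_T\le u_0$, $\PR(d_0\le h_T)\le C\phi(h_T)$ and $1\le\log_2T\le T\phi(h_T)$. Partition the remaining $T\in\delta\N$ into the finite classes
\[
I_{jk}=\{T:\ 8^j\le T\phi(h_T)<8^{j+1},\ \ 2^k\le T<2^{k+1}\},\qquad j\ge0,\quad 1\le k<8^{j+1}.
\]
For a nonempty class, let $\tau$ be its largest element and $u$ the largest of its bandwidths. Then $\tau\phi(u)\le16\cdot8^j$. Put
\[
\xi_t=4^{-j}V_t\ind_{\{d_t\le u\}}.
\]
As $V_t\ge1$, (H3) allows us to take $b_t=2M4^{-j}q_t(u)$ in Lemma \ref{lem:exp}. It also gives $\E\int_0^\tau\xi_t^3\,dt\le 64^{-j}MC\tau\phi(u)\le16MC\,8^{-j}$. By that lemma and Markov's inequality, the two bounds
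\begin{equation}\label{two}
\int_0^\tau(\xi_t\wedge1)\,dt\le\int_0^\tau b_t\,dt+2^j,\qquad \int_0^\tau\xi_t^3\,dt\le2^j
\end{equation}
hold outside an event of probability at most $\pi_j=e^{-2^j/(2\delta)}+16MC\,16^{-j}$. Since $\sum_j8^{j+1}\pi_j<\infty$, the Borel--Cantelli lemma shows that a.s.\ they hold for all but finitely many classes.

Along any enumeration of the nonempty classes, $\tau\to\infty$ and $u\to0$. So by (H2), a.s.\ for all but finitely many classes,
\[
\int_0^\tau b_t\,dt\le2M4^{-j}\cdot2f\tau\phi(u)\le64Mf\,2^j.
\]
Together with \eqref{two} and $\xi_t\le(\xi_t\wedge1)+\xi_t^3$, this yields $\int_0^\tau\xi_t\,dt\le L2^j$. For every $T$ in such a class,
\[
\int_0^TV_t\ind_{\{d_t\le h_T\}}\,dt\le4^j\int_0^\tau\xi_t\,dt\le L8^j\le L\,T\phi(h_T).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm}}]
Choose $A$ so large that $a=Ak_0p_0-M$ satisfies $af/2>4\delta+L$. For a given $T$ and either sign, put
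\[
\lambda=\sqrt{\frac{\log T}{T\phi(h_T)}},\qquad
w_t=\zeta_tK(d_t/h_T),\qquad
\xi_t=\lambda w_t(\pm\eps_t-A\lambda).
\]
For large $T$ we have $h_T\le u_0$ and $A\lambda\le1$, and hence
\begin{equation}\label{square}
\xi_t^2\le\lambda^2V_t\ind_{\{d_t\le h_T\}}.
\end{equation}
By (H1) and (H3),
\[
\E(\xi_t+\xi_t^2\mid\G_t)\le(-Ak_0p_0+M)\lambda^2\ind_{\{d_t\le h_T\}}.
\]
Thus Lemma \ref{lem:exp} applies with $b_t=-a\lambda^2q_t(h_T)$. For $z=4\delta\log T$ the exceptional probability is at most $T^{-2}$, which is summable over $T\in\delta\N$. Since $v\le(v\wedge1)+v^2$, the Borel--Cantelli lemma gives, a.s.\ for all large $T$ and both signs,
\begin{align*}
\int_0^T\xi_t\,dt
&\le-a\lambda^2\int_0^Tq_t(h_T)\,dt+4\delta\log T+\int_0^T\xi_t^2\,dt\\
&\le\Bigl(-\frac{af}2+4\delta+L\Bigr)\log T<0.
\end{align*}
The second line uses (H2), \eqref{square}, Lemma \ref{lem:sq} and $\lambda^2T\phi(h_T)=\log T$. (If the errors are bounded, then $\xi_t=\xi_t\wedge1$ for large $T$, so the last integral and Lemma \ref{lem:sq} are not needed.) The two signs together say that
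\[
\left|\int_0^Tw_t\eps_t\,dt\right|<A\lambda\int_0^Tw_t\,dt.
\]
The inequality is strict, so $\int_0^Tw_t\,dt>0$ and the estimator is defined. Finally, $|m(X_t)-m(x)|\le c\,h_T^\beta$ whenever $w_t\ne0$. Therefore
\[
\bigl|\widehat m_{\psi,T}(x,y)-m(x)\bigr|
=\frac{\bigl|\int_0^Tw_t\,(m(X_t)-m(x)+\eps_t)\,dt\bigr|}{\int_0^Tw_t\,dt}
\le c\,h_T^\beta+A\lambda.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop}}]
(i) The first identity in \eqref{A3} gives $\E(\eps_t\operatorname{sign}\eps_s)=0$ for $s<t$. By Fubini's theorem, for $0<\eta<1$,
\[
\E\int_1^2\eps_t\left(\frac1\eta\int_{t-\eta}^t\operatorname{sign}\eps_s\,ds\right)dt=0.
\]
Let $\eta\to0$. Lebesgue's differentiation theorem and dominated convergence give $\E\int_1^2|\eps_t|\,dt=0$. By stationarity, $\E|\eps_t|=0$ for every $t$. Hence a.s.\ $\eps_t=0$ for almost every $t$. On this event the estimator, whenever it is defined, is a weighted mean of values $m(X_t)$ with $d(x,X_t)\le h_T$, and the H\"older condition gives the bound.

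(ii) Let $h'_n=\inf\{h_T:n\delta\le T<(n+1)\delta\}$ and $F(u)=\PR(d_0\le u)$. As $F$ is nondecreasing and right-continuous, $F(h'_n)$ is the infimum of $F(h_T)$ over the same interval. Since $F(u)\sim f(x)\phi(u)$, condition \eqref{cond} gives $nF(h'_n)/\log n\to\infty$. Also $F(0)=0$. Thus the bandwidths $h'_n$ are eventually positive and satisfy \eqref{cond} at the horizons $n\delta$. By Theorem \ref{thm}, a.s.\ for all large $n$, the set $\{t\le n\delta:\zeta_t=1,\ d_t\le h'_n\}$ has positive Lebesgue measure. The denominator in \eqref{estimator} is then positive for every $T\in[n\delta,(n+1)\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{BT08}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} {\bf 18}, 1848--1869.

\bibitem[Catoni(2012)]{C12}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 48}, 1148--1185.

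\bibitem[Chaouch and La\"ib(2021)]{CL21}
Chaouch, M. and La\"ib, N. (2021). Generalized regression operator estimation for continuous time functional data processes with missing at random response. arXiv:2106.09769. Statements and numbering refer to the 2021 text.

\bibitem[Delattre and Ga\"iffas(2011)]{DG11}
Delattre, S. and Ga\"iffas, S. (2011). Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.} {\bf 121}, 2899--2924.

\bibitem[Djeniah et al.(2023)]{DCB23}
Djeniah, A., Chaouch, M. and Bouchentouf, A. A. (2023). Functional conditional volatility modeling with missing data: inference and application to energy commodities. arXiv:2310.00356.

\bibitem[Dony and Einmahl(2009)]{DE09}
Dony, J. and Einmahl, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. In \emph{High Dimensional Probability V}, IMS Collections {\bf 5}, 308--325.

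\bibitem[Einmahl and Mason(2005)]{EM05}
Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} {\bf 33}, 1380--1403.

\bibitem[Freedman(1975)]{F75}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} {\bf 3}, 100--118.

\bibitem[Hammond and Sun(2006)]{HS06}
Hammond, P. J. and Sun, Y. (2006). Joint measurability and the one-way Fubini property for a continuum of independent random variables. \emph{Proc. Amer. Math. Soc.} {\bf 134}, 737--747.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

\bibitem[Huber(1964)]{H64}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} {\bf 35}, 73--101.

\bibitem[La\"ib and Louani(2010)]{LL10}
La\"ib, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal.} {\bf 101}, 2266--2281.

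\bibitem[La\"ib and Louani(2011)]{LL11}
La\"ib, N. and Louani, D. (2011). Rates of strong consistencies of the regression function estimator for functional stationary ergodic data. \emph{J. Statist. Plann. Inference} {\bf 141}, 359--372.

\bibitem[Ling et al.(2015)]{Ling15}
Ling, N., Liang, L. and Vieu, P. (2015). Nonparametric regression estimation for functional stationary ergodic data with missing at random. \emph{J. Statist. Plann. Inference} {\bf 162}, 75--87.

\bibitem[Maillot and Chesneau(2021)]{MC21}
Maillot, B. and Chesneau, C. (2021). Generalized regression estimation for continuous time processes with values in functional spaces. \emph{Comment. Math. Univ. Carolin.} {\bf 62}, 461--481.

\end{thebibliography}

\end{document}
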